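\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\epsilon}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\bits}{\{0,1\}}

\begin{document}
\title{The Torn-Paper Channel at Every Tearing Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noiseless binary torn-paper channel, which cuts each link of a length-$n$ codeword independently with probability $p_n$ and shuffles the pieces. Its capacity is known to be $e^{-\alpha}$, where $\alpha=\lim p_n\log n$, and thus vanishes once $p_n\gg1/\log n$. We determine the optimal number of message bits up to a factor $1+o(1)$, for every convergent sequence of probabilities $p_n\in(0,1)$ and every fixed error probability in $(0,1)$. Let $\theta=1/\log_2\frac{2}{1-p_n}$. If $p_n\to0$, the answer is $n^\theta$, which contains the formula $e^{-\alpha}$. If $p_n$ has a limit in $(0,1)$, it is $n^\theta$ times a positive periodic function of $\theta\log n$, expressed as a limit of Poisson channel capacities. If $p_n\to1$, it again has a closed form. The periodic function is not constant when the limit of $p_n$ is close to $1$.
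\end{abstract}

\section{Introduction}

Suppose that a message is written on a strip of $n$ bits, that a fair coin decides whether to cut each link between neighboring bits, and that the pieces are shuffled. An average piece has two bits. How long a message can be read back? We will see that the answer is of order $\sqrt n$ bits.

This is the torn-paper channel with tearing probability $p_n=1/2$. Shomorony and Vahid \cite{SV} introduced it as a model for strand breaks in DNA storage, and proved that its capacity is $e^{-\alpha}$ with $\alpha=\lim p_n\log n$. The formula was later extended to general length distributions and lost pieces \cite{RVS} and to binary symmetric noise \cite{RVS,LRnoisy}, and structured codes are now known to achieve it \cite{XW,LRcodes}. These results give positive rates only if the mean fragment length is at least of order $\log n$. When $p_n\log n\to\infty$, as for any fixed probability of breakage, they say only that $o(n)$ bits can be stored.

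The corresponding question for pools of equal-length strands is the short-molecule problem, raised in \cite{SH} and solved in the noiseless case in \cite{GSW,TWG}. There the encoder chooses the histogram of the strands freely. Here, pieces of all lengths come from one string, and their histograms constrain each other.

For intuition, let $q=1-p_n$. About $nq^\ell$ windows of length $\ell$ escape tearing, and there are $2^\ell$ words of that length. Short pieces are thus limited by the number of words, and long pieces by their rarity. The two quantities balance when
\[
nq^\ell=2^\ell=n^\theta,\qquad \theta=\frac1{\log(2/q)}.
\]
Our main result shows that the number of storable bits is asymptotic to $n^\theta$ whenever $p_n\to0$. It also determines the factor in front of $n^\theta$ for every other limit of $p_n$. In particular, the advantage of random over evenly spaced cuts, found in \cite{SV}, becomes much larger for a fixed tearing probability: pieces of one fixed length carry $O(\log n)$ bits, while geometric pieces carry a power of $n$. New codes are needed for this. The decoder analyzed in \cite{SV} keeps only pieces of length at least $\log n$, and for fixed $p_n>1/2$ there are none with high probability.

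\section{Problem Setting}

A uniform message $W\in\{1,\dots,M\}$ is mapped to a codeword in $\bits^n$. Each of its $n-1$ links is cut independently with probability $p_n\in(0,1)$. The decoder receives the multiset $\Y$ of fragments, or equivalently the number $Y_w$ of fragments equal to $w$, for every word $w$. For a fixed $\ep\in(0,1)$, let $B=B(n,p_n,\ep)$ be the largest value of $\log M$ among codes with average error probability at most $\ep$.

\medskip\noindent{\bf Notation:} Logarithms are base $2$, and $a\sim b$ means $a/b\to1$. We suppress the dependence on $n$ in
\[
p=p_n,\quad q=1-p,\quad L=\log\frac2q,\quad \theta=\frac1L,\quad t=\theta\log n,\quad m=2^t=n^\theta,\quad K=\lfloor t\rfloor .
\]
Note that $nq^t=m$. The expected number of fragments of length $\ell$ is at most $nq^{\ell-1}=2^\ell\mu_\ell$, where
\[
\mu_\ell=2^{L(t+1-\ell)-1}.
\]
We let $N_w$ be the number of occurrences of $w$ in the codeword, read cyclically, and put $\lambda_w=p^2q^{|w|-1}N_w$. The function $\phi(t)=2^{\lfloor t\rfloor}(1+t-\lfloor t\rfloor)$ is the piecewise linear interpolation of $2^t$.

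Implied constants may depend on $\ep$ and $\lim p_n$, but not on the codeword. The auxiliary integers $D$ and $J$ are held fixed as $n\to\infty$, and constants in $O(\cdot)$ depend on them only if a subscript says so. Throughout, $\delta=\min(\ep,1-\ep)/3$.

\section{Main Results}

When $p_n$ tends to a constant, the answer involves the following finite-dimensional channel.

\begin{definition}\label{def:local}
Fix $\bar p=1-\bar q\in(0,1)$ and an integer $D\ge2$, and put $h=D^2$ and $G=h+2D$. The input of the \emph{local channel} is a nonnegative matrix $\nu(u,v)$ indexed by $u,v\in\bits^G$, with total weight $|\nu|$. A \emph{cell} is a pair of words $(r,s)$ with $0\le|r|<h$ and $h\le|r|+|s|\le G$. Let $\nu[r,s]$ be the weight of the pairs $(u,v)$ in which $u$ ends with $r$ and $v$ begins with $s$. The output consists of independent variables
\[
\Poi\big(\bar p^2\bar q^{\,|r|+|s|-1}\nu[r,s]\big),
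\]
one for each cell. Let $C_D(\Gamma)$ be the supremum of the mutual information over finitely supported input laws with $E|\nu|\le\Gamma$, and set
\[
\Psi_{\bar p,D}(x)=\frac{C_D\big((2/\bar q)^{h+D+x}\big)}{h\,2^{h+D+x}},\qquad 0\le x\le1 .
\]
\end{definition}

\begin{theorem}\label{thm}
For every fixed $\ep\in(0,1)$, the following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] If $p_n\to0$, then $B\sim n^\theta$.
\item[(b)] If $p_n\to\bar p\in(0,1)$, then $B\sim\Psi_{\bar p}(\theta\log n)\,n^\theta$. The function $\Psi_{\bar p}$ is positive, continuous and $1$-periodic, and there is $\kappa=\kappa(\bar p)>0$ such that
\[
\max_{0\le x\le1}|\Psi_{\bar p}(x)-\Psi_{\bar p,D}(x)|=O(D^{-\kappa}).
\]
\item[(c)] If $p_n\to1$, then $B\sim\frac L2\big(\phi(t)+t-1\big)$.
\end{itemize}
\end{theorem}

Every sequence $p_n$ has a convergent subsequence, so no regime is left out. The answers do not depend on $\ep$, so each includes a strong converse. If $p_n\log n\to\alpha<\infty$, then $n^\theta/n\to e^{-\alpha}$, and (a) gives the theorem of \cite{SV}. The new content is the range $\alpha=\infty$. For example, $B=\Theta(n^{1/2})$ for $p_n=1/2$ and $B=\Theta(n^{1/3})$ for $p_n=3/4$.

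We do not have a closed form for $\Psi_{\bar p}$, but its behavior at both ends is explicit.

\begin{corollary}
Uniformly for $x\in[0,1]$,
\[
\lim_{\bar p\to0}\Psi_{\bar p}(x)=1,\qquad
\lim_{\bar p\to1}\frac{2\Psi_{\bar p}(x)}{\log(2/\bar q)}=(1+x)2^{-x}.
\]
Hence $B/n^\theta$ has no limit for any fixed tearing probability close enough to $1$.
\end{corollary}

\begin{proof}
Let $\bar p_j$ tend to $0$ or to $1$, and let $x_j\in[0,1]$. By (b), we can choose increasing $n_j$ so that, for tearing probability $\bar p_j$, we have $t\to\infty$, $t-x_j\to0$ modulo $1$, and $B\sim\Psi_{\bar p_j}(x_j)m$. Now apply (a) or (c) along $n_j$.
\end{proof}

Sections~\ref{sec:conv} and~\ref{sec:ach} prove Theorem~\ref{thm}, and Section~\ref{sec:lem} proves the lemmas. Since the claims are limits, we pass to subsequences freely. In case (b), almost every word of length near $t$ contains an address, and the words sharing an address form one use of the local channel. The main difficulty is to realize independently chosen local inputs by a single string. Our codes are random, and we make no claim about their complexity.

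Several ingredients are borrowed. The converse in (a) refines the histogram count of \cite{SV}, with a split into prefixes and suffixes as in \cite{LRnoisy}. Reduction to a Poisson channel, and the rule of half a logarithm per count behind (c), are familiar from short-molecule storage \cite{GSW,TWG}. Substring counts are treated as flows on a de Bruijn graph in \cite{KPM}. The addresses come from the classical marker construction of a Rokhlin tower. Their use was suggested by known descriptions of the local structure of de Bruijn graphs \cite{CDMP,GLN}.

\section{Converse}\label{sec:conv}

We will replace $\Y$ by a simpler observation $Z$. The first lemma, a list version of the standard information density bounds \cite{PW}, gives the price. The second is used to estimate it.

\begin{lemma}\label{lem:oneshot}
Let all variables be discrete.
\begin{itemize}
\item[(i)] For a code with error probability at most $\ep$, let $Z$ be jointly distributed with $(W,\Y)$. If $\Pr\big(P(Z|W)>2^\gamma Q(Z)\big)\le\delta$ for some distribution $Q$, then $\log M\le\gamma+H(\Y|Z)/\delta-\log\delta$.
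\item[(ii)] Let the channel input be a function of $U$, and let $Z$ be jointly distributed with $(U,\Y)$. If $\Pr\big(P(Z|U)<2^\gamma P(Z)\big)\le\delta$, then $B\ge\gamma-H(Z|\Y)/\delta+\log\delta$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:ent}
Let $\Delta=(\Delta_w)_{w\in\mathcal I}$ be integer variables with a possibly random index set. If $E|\mathcal I|\le a$ and $E\sum_w|\Delta_w|\le b$, then
\[
H(\Delta|\mathcal I)\le a\log\big(e(1+2b/a)\big)\quad\text{and}\quad H(\Delta|\mathcal I)=O_\beta(a^{1-\beta}b^\beta)\quad(0<\beta<1).
\]
\end{lemma}

\subsection{The case $p_n\to0$}

Call a window of the codeword \emph{intact} if none of its inner links is cut. The number $S_j$ of intact windows of length $j+1$ has mean $(n-j)q^j$, and its variance is at most $2j$ times its mean. Since $m=n^{1-o(1)}$, Chebyshev's inequality gives
\begin{equation}\label{eq:intact}
S_j/m\to1\text{ in probability, if $j\le\log n$ and $p|j-t|\to0$.}
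\end{equation}

Sort the fragments by length and then lexicographically. Remove from each fragment of length $\ell$ its prefix of length $\min(\ell,K)$, and let $Z$ be the concatenation of what remains. The length of $Z$ is $S_K$. Taking $Q$ uniform on the strings of length at most $(1+o(1))m$, we can use $\gamma=(1+o(1))m$ in Lemma~\ref{lem:oneshot}(i).

The output is determined by $Z$ and the histogram of the pairs (length, prefix). The pairs of the two end fragments cost $O(\log n)$ bits. The expected number of other fragments of length $\ell$ is at most $np^2q^{\ell-1}$. Lemma~\ref{lem:ent} with $\beta=2/3$, applied to each length $\ell=K+d$, yields
\[
H(\Y|Z)\le O(\log n)+O(mp^{4/3})\Big(\sum_{d\le0}(2q^2)^{d/3}+\sum_{d>0}q^{2d/3}\Big)=O(\log n+mp^{1/3}).
\]
This is $o(m)$, so $B\le(1+o(1))m$.

\subsection{Poisson counts and addresses}

For the other two cases we need the distribution of the counts $Y_w$.

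\begin{lemma}\label{lem:poi}
For a fixed codeword, $\mathrm{Var}(Y_w)\le3E[Y_w]$. Suppose also that $\lim p_n>0$ and $t\to\infty$. Then $\Y$ can be coupled with independent variables $\Pi_w\sim\Poi(\lambda_w)$, for $K-D\le|w|\le K+D$, so that $\sum_wE|Y_w-\Pi_w|=o(m)$.
\end{lemma}

Call $\cS\subseteq\bits^k$ \emph{$h$-separated} if, in any string, distinct occurrences of words of $\cS$ start at least $h$ positions apart.

\begin{lemma}\label{lem:sep}
An $h$-separated set has at most $2^k/h$ elements. For fixed $h$ and $k\to\infty$, there are such sets with $(1-o(1))2^k/h$ elements.
\end{lemma}

When $t\to\infty$, fix $D$, take $h$ and $G$ from Definition~\ref{def:local}, put $k=K-h-D$, and choose $\cS$ by Lemma~\ref{lem:sep}. For $c\in\cS$ and a cell $(r,s)$, we say that the word $rcs$ has \emph{address} $c$. By separation, these words are all distinct. Their lengths range from $K-D$ to $K+D$, and they form a fraction $1-o(1)$ of the words of each such length. Separation also gives $\sum_{c\in\cS}N_c\le n/h$.

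\subsection{The case $p_n\to\bar p\in(0,1)$}\label{sec:convb}

We may assume that $t-K\to x\in[0,1]$. Here and in Section~\ref{sec:achb}, this is the only property of the integers $K$ that is used. Put $\Gamma=(2/\bar q)^{h+D+x}$ and $C=C_D(\Gamma)$, which is finite by Lemma~\ref{lem:ent}. Then
\begin{equation}\label{eq:scale}
(2/q)^k\,\Gamma\sim n,\qquad 2^kC/h=m\Psi_{\bar p,D}(x)+o(m).
\end{equation}

Let $\bar\theta=\lim\theta$ and $\kappa=\min(\bar\theta,1-\bar\theta)/3$. Suppose that Lemma~\ref{lem:ent} applies with $a=O(a_0m2^d)$ and $b=O(b_0mq^d)$, where $a_0,b_0\le1$. Take $\beta=\bar\theta/2$ if $d\le0$ and $\beta=(1+\bar\theta)/2$ if $d>0$. Since $2^{1-\beta}q^\beta=2^{1-\beta/\theta}$, we get
\begin{equation}\label{eq:level}
H(\Delta|\mathcal I)=O\big(m\,(a_0b_0)^\kappa\,2^{-\kappa|d|}\big).
\end{equation}
We also need a strong converse for the local channel.

\begin{lemma}\label{lem:strong}
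Consider $N$ independent uses of the local channel. There is a distribution $Q$ such that, uniformly over inputs with $\sum_i|\nu_i|\le N\Gamma$,
\[
\Pr\Big(\log\frac{P(Z|\nu_1,\dots,\nu_N)}{Q(Z)}>NC+N^{2/3}\Big)\to0\qquad(N\to\infty).
\]
\end{lemma}

Given a codeword and $c\in\cS$, define $\nu_c(u,v)=\rho N_{ucv}$, where $\rho=h|\cS|\Gamma/n\sim q^k$. Then $\sum_c|\nu_c|\le|\cS|\Gamma$. Let $Z$ be the output of the local channels with these inputs, indexed by addressed words. Since $\nu_c[r,s]=\rho N_{rcs}$, the mean of $Z_w$ is $(1+o(1))\lambda_w$. Two Poisson variables can be coupled so that their expected distance is the difference of their means. With Lemma~\ref{lem:poi}, we can therefore arrange that $\sum_wE|Y_w-Z_w|=o(m)$ over addressed words.

To recover $\Y$ from $Z$, we describe three things, applying \eqref{eq:level} at each length $K+d$. The counts with $|d|>D$ cost $O(m2^{-\kappa D})$. The unaddressed counts with $|d|\le D$ have $a_0=o(1)$ and cost $o(m)$. The differences $Y_w-Z_w$ have $b_0=o(1)$ and cost $o(m)$. Lemmas~\ref{lem:oneshot}(i) and~\ref{lem:strong}, together with \eqref{eq:scale}, give
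\begin{equation}\label{eq:upper}
\limsup B/m\le\Psi_{\bar p,D}(x)+O(2^{-\kappa D}).
\end{equation}

\subsection{The case $p_n\to1$}

Now $L\to\infty$, and the task is to count degrees of freedom. Consider a list $\cJ$ of words and a subspace $V\subseteq\mathbb R^{|\cJ|}$. For a given codeword, order $\cJ$ by increasing noise level
\[
\sigma_w=\frac{\sqrt{1+\lambda_w}}{p^2q^{|w|-1}} .
\]
Call $w$ a \emph{basis word} if its coordinate, as a linear form on $V$, is not spanned by the earlier coordinates. The \emph{signature} of the codeword consists of the order and of the integers $\lfloor\sqrt{\lambda_w}\rfloor$ for the basis words.

\begin{lemma}\label{lem:sig}
If two codewords have the same signature, and their vectors $(N_w)_{w\in\cJ}$ and $(N'_w)_{w\in\cJ}$ differ by an element of $V$, then $|\lambda_w-\lambda'_w|=O_V(\sqrt{1+\lambda'_w})$ for all $w\in\cJ$.
\end{lemma}

To count signatures we use the identities
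\begin{equation}\label{eq:int}
\sum_{w\text{ basis}}(t+1-|w|)^+=\int_1^{t+1}\#\{w\text{ basis}:|w|\le y\}\,dy,\qquad
\int_1^{t+1}2^{\lfloor y\rfloor-1}dy=\phi(t)-1 .
\end{equation}
We may assume that either $t\to\infty$ or $K$ is constant.

\medskip\noindent\emph{1) $t\to\infty$.} Let $Z=(\Pi_w)$ over addressed words, and apply Lemma~\ref{lem:ent} to each length. A length $\ell<K-D$ costs $O(2^\ell L(t+1-\ell))$. A length $\ell>K+D$ costs $O(2^\ell\sqrt{\mu_\ell})$, and these costs sum to $o(m)$. The unaddressed words of the other lengths number $o(m)$ and have total expected count $m2^{O(DL)}$, so they cost $o(Lm)$. The differences $Y_w-\Pi_w$ cost $o(m)$. Hence
\[
H(\Y|Z)=O(LmD2^{-D})+o(Lm).
\]

For each address $c$, form the signature of the words with that address, taking for $V$ the image of the linear map $\nu\mapsto(\nu[r,s])_{(r,s)}$. This space depends only on $D$. For $h\le j\le G$, the forms with $|r|=i$ and $|r|+|s|\le j$ lie in the $2^j$-dimensional space of forms in one $j$-bit marginal of $\nu$. The spaces for $i-1$ and $i$ share a $(j-1)$-bit marginal, so all $h$ spaces together have dimension at most $(h+1)2^{j-1}$. Over all addresses, there are thus at most $(1+1/h)2^{\ell-1}$ basis words of length at most $\ell$.

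Classify codewords by these signatures and by the integers $g_c=\lceil2^kN_c/n\rceil$. Since $\sum_cg_c\le2^{k+1}$, the $g_c$ and the orders take $2^{O_D(m)}$ values. A word with address $c$ has $\lambda_w\le g_c2^G\mu_{|w|}$, so recording $\lfloor\sqrt{\lambda_w}\rfloor$ takes at most $\frac L2(t+1-|w|)^++O_D(1+g_c)$ bits. By \eqref{eq:int}, the logarithm of the number of classes is at most
\begin{equation}\label{eq:classes}
\tfrac L2(1+1/h)\phi(t)+O_D(m).
\end{equation}

Pick a representative $\lambda'$ in each class, and let $Q$ be the uniform mixture of the laws $\prod_w\Poi(1+\lambda'_w)$. The divergence of $\Poi(a)$ from $\Poi(b)$ is at most $(a-b)^2(\log e)/b$. By Lemma~\ref{lem:sig}, the law of $Z$ given a codeword therefore has divergence $O_D(m)$ from the component of its class. The positive part of a log-likelihood ratio has mean at most the divergence plus $1$. By Markov's inequality, Lemma~\ref{lem:oneshot}(i) applies with a $\gamma$ of the form \eqref{eq:classes}. Since $m\le\phi(t)$, $t=o(m)$ and $L\to\infty$, letting $D\to\infty$ after $n\to\infty$ gives the upper bound in (c).

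\medskip\noindent\emph{2) $K$ constant.} Constants may now depend on $K$. Let $\cJ$ consist of all words of lengths $2,\dots,K+2$. The next lemma replaces the Poisson approximation.

\begin{lemma}\label{lem:anti}
If $p_n\to1$ and $K$ is constant, then given any codeword, every output has probability $O\big(\prod_{w\in\cJ}(1+\lambda_w)^{-1/2}\big)$.
\end{lemma}

Define $V$ by the equations $N_v=N_{v0}+N_{v1}=N_{0v}+N_{1v}$ for $1\le|v|\le K+1$, with $N_0=N_1=0$. The count vectors of two codewords of equal Hamming weight differ by an element of $V$. The coordinates of length at most $\ell$ are determined by a circulation on a connected graph with $2^{\ell-1}$ vertices and $2^\ell$ edges. Circulations form a space of dimension $2^{\ell-1}+1$, and $N_0=N_1=0$ are two independent constraints on it. So there are at most $2^{\ell-1}-1$ basis words of length at most $\ell$.

Classify codewords by weight and signature. By $\lambda_w\le2^{|w|}\mu_{|w|}$ and \eqref{eq:int}, the logarithm of the number of classes is at most
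\begin{equation}\label{eq:classes2}
\log n+\tfrac L2\big(\phi(t)-1-t\big)+O(1)=\tfrac L2\big(\phi(t)+t-1\big)+O(1).
\end{equation}
A fragment longer than $K+2$ appears with probability at most $nq^{K+2}\le mq\to0$. If there is none, the output is determined by the weight and $(Y_w)_{w\in\cJ}$. Let $\lambda'$ represent the class of the codeword. By Lemmas~\ref{lem:poi} and~\ref{lem:sig} and Chebyshev's inequality, with probability at least $1-\delta$ the output lies in a set of size $O(\prod_w\sqrt{1+\lambda'_w})$ that depends only on the class.

Let $Q$ choose a class uniformly and then an element of its set uniformly. Lemma~\ref{lem:sig}, with the roles exchanged, gives $1+\lambda'_w=O(1+\lambda_w)$. By Lemma~\ref{lem:anti}, we can apply Lemma~\ref{lem:oneshot}(i) with $Z=\Y$ and a $\gamma$ of the form \eqref{eq:classes2}. This completes the converse.

\section{Achievability via Random Coding}\label{sec:ach}

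The de Bruijn graph $\cG_k$ has vertex set $\bits^k$, and each word of length $k+1$ is an edge from its prefix to its suffix. Give every edge a positive integer multiplicity, so that in-degree equals out-degree at each vertex. An Euler circuit then spells a cyclic word whose $(k+1)$-bit substrings occur with these multiplicities. Our codewords are built from such circuits.

\subsection{The case $p_n\to0$}

We may assume that $p_n\log n\to\alpha\in[0,\infty]$, so that $m/n\to e^{-\alpha}$. For $0<\alpha<\infty$, every rate below $e^{-\alpha}$ is achievable by \cite[Theorem~1]{SV}. The case $\alpha=0$ follows, because the decoder can make additional cuts.

Let $\alpha=\infty$. Choose $k$ with $k-K\to\infty$ so slowly that $p(k-K)\to0$ and $A=\lfloor n2^{-k-2}\rfloor\to\infty$. Draw a uniformly random function $f:\bits^k\to\bits$. In $\cG_{k+1}$, give the edge $avb$, where $a,b$ are bits, multiplicity $2A-1$ if $a\oplus b=f(v)$ and multiplicity $1$ otherwise. All degrees equal $2A$. Open an Euler circuit and pad it with zeros to length $n$.

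For each $v$ that is the middle of some intact window $avb$, the decoder picks one such window and guesses $f(v)=a\oplus b$. Call a window of length $k+2$ \emph{faithful} if it avoids the padding and satisfies this equation. Only $O(2^k)=o(n)$ windows are unfaithful, so the expected number of intact unfaithful windows is $o(m)$.

We next count pairs of intact faithful windows with the same middle. Each $v$ is the middle of at most $4A$ faithful windows. Windows more than $k$ positions apart are intact independently. Windows at distance $d\le k$ force $v$ to have period $d$, which leaves at most $2^d$ choices of $v$. The expected number of pairs is therefore at most
\[
2^k(4Aq^{k+1})^2+\sum_{d=1}^k2^d\cdot4Aq^{k+1+d}=O(m^22^{-k}+mq^k)=o(m).
\]
By \eqref{eq:intact}, with probability $1-o(1)$ the decoder makes $(1+o(1))m$ guesses, of which $o(m)$ are wrong. An independent random function fits the guesses this well with probability $2^{-(1-o(1))m}$. Draw an independent $f$ for each message and decode to the best fit. The union bound gives $B\ge(1-o(1))m$, which proves (a).

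\subsection{The case $p_n\to1$}

We prove a bound that holds whenever $\lim p_n>0$. If $2\le\ell_0\le\ell_1\le K+1$ and $J=\ell_1-\ell_0+1$ is fixed, then
\begin{equation}\label{eq:lattice}
B\ge\log n+\frac L2\sum_{\ell=\ell_0}^{\ell_1}2^{\ell-2}(t+1-\ell)-O(2^{\ell_1}\log2J).
\end{equation}

Let $A=\lfloor n2^{-\ell_1-1}\rfloor\to\infty$ and $\tau_\ell=\lceil A/\sqrt{\mu_\ell}\rceil$ for $\ell_0\le\ell\le\ell_1$. Since $1/2\le\mu_\ell=O_J(A)$, we have $\tau_\ell\le2A/\sqrt{\mu_\ell}$ for large $n$. For every word $v$ of length $\ell-2$, choose $\xi_v$ independently and uniformly among the multiples of $\tau_\ell$ in $[0,A/(2J^2)]$. There are at least $\sqrt{\mu_\ell}/(4J^2)$ of them. For $|w|\le\ell_1$, define
\[
N^*_w=2^{\ell_1-|w|}\Big(A+\sum_{avb}(-1)^{a+b}\xi_v\Big),
\]
where the sum is over all occurrences in $w$ of substrings $avb$ of length at least $\ell_0$. There are at most $J^2$ terms, so $N^*_w>0$. Summing over the first or the last bit of a word cancels the terms that contain that bit. Hence $N^*_w=N^*_{0w}+N^*_{1w}=N^*_{w0}+N^*_{w1}$, and an Euler circuit in $\cG_{\ell_1-1}$ gives a cyclic word with these counts. It has length $n'=A2^{\ell_1}\le n/2$ and weight $n'/2$. Also,
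\[
\xi_v=2^{|v|-\ell_1}\sum_{a,b}(-1)^{a+b}N^*_{avb}.
\]

Open the circuit and append $1^j0^{n-n'-j}$, with $j$ uniform in $\{0,\dots,n-n'\}$. The total weight of the output reveals $j$, and hence the number $N'_w$ of occurrences of each $w$ in the appended part. For $|v|=\ell-2$, the decoder computes
\[
\hat\xi_v=2^{|v|-\ell_1}\sum_{a,b}(-1)^{a+b}\Big(\frac{Y_{avb}}{p^2q^{\ell-1}}-N'_{avb}\Big).
\]
Given the codeword, the means $E[Y_w]$ for $|w|=\ell$ differ from $p^2q^{\ell-1}(N^*_w+N'_w)$ by $O(\ell)$ in total, on account of the ends and the junction. By Lemma~\ref{lem:poi} and the Cauchy--Schwarz inequality, $\sum_{|w|=\ell}E|Y_w-E[Y_w]|\le2^\ell\sqrt{3\mu_\ell}$. Since $2^{\ell-\ell_1}q^{1-\ell}=O(A/\mu_\ell)$, we obtain
\[
\sum_{|v|=\ell-2}E|\hat\xi_v-\xi_v|=O(2^\ell\tau_\ell).
\]
Round each $\hat\xi_v/\tau_\ell$ to an integer and apply Lemma~\ref{lem:ent} to the errors. This shows that the uniform variable $U=(\xi,j)$ has $H(U|\Y)=O(2^{\ell_1})$. Lemma~\ref{lem:oneshot}(ii) with $Z=U$ proves \eqref{eq:lattice}.

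Now let $p_n\to1$ and $\ell_1=K+1$, and note that
\[
\log n=Lt,\qquad\sum_{\ell=2}^{K+1}2^{\ell-2}(t+1-\ell)=\phi(t)-1-t .
\]
If $K\ge1$ is constant, take $\ell_0=2$. If $t\to\infty$, keeping only the last $J$ terms of the sum loses $O(mJ2^{-J})$, and we let $J\to\infty$ after $n\to\infty$. If $K=0$, the target is $\log n$, and the words $1^j0^{n-j}$ suffice. This proves (c).

\subsection{The case $p_n\to\bar p\in(0,1)$}\label{sec:achb}

We keep $x$, $k$, $\Gamma$ and $C$ from Section~\ref{sec:convb}. The plan is to draw an independent local input for each address, adjust these inputs until they conserve flow, and insert them into a de Bruijn graph.

\medskip\noindent\emph{1) Local inputs.} Fix a finitely supported law of $\nu$ with mutual information at least $C-1$. We may assume $E|\nu|=\Gamma$, since scaling up the input can be undone by thinning the output. By concavity of mutual information, we may also assume that the law is invariant under adding a fixed binary vector to the index $(u,v)$, as this only permutes the cells. Such an input may have very heavy rows or columns. The next lemma removes them while changing little else.

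\begin{lemma}\label{lem:flat}
Let $\omega$ be uniform on $\bits^{2G}$ and independent of $\nu$. There are a nonnegative matrix $\tilde\nu$ and a set $\cL$ of \emph{lost} cells, both functions of $(\nu,\omega)$, with these properties.
\begin{itemize}
\item[(i)] Each row or column sum of $\tilde\nu$ has mean $2^{-G}\Gamma$ and is at most $(h+1)2^{4D-G}\Gamma$.
\item[(ii)] Each cell is lost with probability at most $(G+1)2^{-D}$, and $H(\cL)\le h2^h+2G$.
\item[(iii)] For each $j$, the sum of $|\tilde\nu[r,s]-\nu[r,s]|$ over cells outside $\cL$ with $|r|+|s|=j$ is at most $4D|\nu|$.
\end{itemize}
\end{lemma}

\noindent\emph{2) Balancing.} Put $R=6D$, $F=G+R=h+8D$ and $k'=k-2R+F$. Take an $F$-separated set $\cS'\subseteq\bits^{k-2R}$ from Lemma~\ref{lem:sep}. As addresses we now use
\[
\cS=\{ec'e':c'\in\cS',\ e,e'\in\bits^R\}.
\]
This set is $F$-separated, and $|\cS|\sim2^k/F$. Let $U=(\nu_c,\omega_c)_{c\in\cS}$ consist of independent copies of $(\nu,\omega)$. For each $c'\in\cS'$, form the $2^F\times2^F$ matrix
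\[
T_{c'}(ue,e'v)=q^{-k}\,\tilde\nu_{ec'e'}(u,v).
\]
Let $A=\lfloor n2^{-k'-1}\rfloor-1\to\infty$. A row or column sum of $T_{c'}$ collects independent contributions from $2^R$ addresses. By Lemma~\ref{lem:flat}(i) and \eqref{eq:scale}, its mean is $2^{R-G}q^{-k}\Gamma\sim2A$. Its standard deviation is at most a fraction $\sqrt{(h+1)2^{4D-R}}=O(1/D)$ of its mean.

Round the entries down. Then decrease entries in overfull rows and columns, one unit at a time, until no sum exceeds $2A$. Finally, add units at intersections of deficient rows and deficient columns until all sums equal $2A$. The last two steps change the matrix by at most a constant times the total deviation of its row and column sums from $2A$. The resulting integer matrix $T'_{c'}$ thus satisfies
\begin{equation}\label{eq:round}
E\sum_{y,y'}|T'_{c'}(y,y')-T_{c'}(y,y')|=O(2^FA/D).
\end{equation}

\medskip\noindent\emph{3) The codeword.} Start with $A+1$ copies of every edge of $\cG_{k'}$. For each $c'\in\cS'$, remove $A$ copies of every edge $yc'y'$ with $|y|,|y'|\ge1$ and $|y|+|y'|=F+1$. By separation, no edge is listed twice. The edges removed for $c'$ form $F$ layers of $2^{F+1}$ edges, indexed by $|y|$. They carry a flow of $2A$ out of each vertex $yc'$ and $2A$ into each vertex $c'y'$, and they conserve flow between layers.

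In their place, for all $y,y'\in\bits^F$, insert $T'_{c'}(y,y')$ \emph{long edges} from $yc'$ to $c'y'$. Each stands for the $F$-step walk that spells $yc'y'$. All row and column sums of $T'_{c'}$ are $2A$, so the graph remains balanced and its total length is unchanged. It is connected, because a copy of every original edge remains. An Euler circuit spells a word of length $(A+1)2^{k'+1}=n-o(n)$, which we pad with zeros to length $n$.

There are $|\cS'|2^F\cdot2A\sim n/F$ long edges. Each spells a word $ucv$ with $c\in\cS$, and supplies $h$ occurrences of addressed words $rcs$ of each length $\ell\in[K-D,K+D]$. All these occurrences are distinct. They account for all but $n(1-h/F+o(1))=O(n/D)$ of the windows of length $\ell$. Together with \eqref{eq:round} and Lemma~\ref{lem:flat}(iii), this gives
\begin{equation}\label{eq:close}
E\sum_{\substack{rcs\text{ not lost}\\|rcs|=\ell}}\big|N_{rcs}-q^{-k}\nu_c[r,s]\big|=O(n/D).
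\end{equation}

\medskip\noindent\emph{4) Decoding.} Let $Z$ be the output of the local channels with the original inputs $\nu_c$. Given $U$, couple $Z$ with $\Pi$ coordinate by coordinate, and couple $\Pi$ with $\Y$ by Lemma~\ref{lem:poi}. By \eqref{eq:close}, the differences $|Z_w-Y_w|$ over the addressed words of length $K+d$ that are not lost have expected sum $O(mq^d/D)$.

To recover $Z$ from $\Y$, first describe the lost words. By Lemma~\ref{lem:flat}(ii), this costs at most $|\cS|(h2^h+2G)=O(m2^{-D})$. Then describe $Z_w$ on the lost words, using \eqref{eq:level} with $a_0=1/D$, and $Z_w-Y_w$ on the others, using \eqref{eq:level} with $b_0=1/D$. We get $H(Z|\Y)=O(mD^{-\kappa})$.

The variable $\log(P(Z|U)/P(Z))$ is a sum of $|\cS|$ i.i.d.\ integrable terms, whose law does not depend on $n$ and whose mean is at least $C-1$. So Lemma~\ref{lem:oneshot}(ii) applies with $\gamma=|\cS|(C-2)$. By \eqref{eq:level}, $|\cS|(C-1)\le H(Z)=O(m)$. Using $F/h=1+8/D$, $|\cS|=O(m2^{-D})$ and \eqref{eq:scale}, we conclude that
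\begin{equation}\label{eq:lower}
\liminf B/m\ge\Psi_{\bar p,D}(x)-O(D^{-\kappa}).
\end{equation}

The constants in \eqref{eq:upper} and \eqref{eq:lower} are uniform in $x$. Every $x\in[0,1]$ arises along a subsequence when $p_n=\bar p$, because the increments of $t$ tend to zero. Hence $\Psi_{\bar p,D}$ converges uniformly, at rate $O(D^{-\kappa})$, to a function $\Psi_{\bar p}$, and $B/m\to\Psi_{\bar p}(x)$. Each $\Psi_{\bar p,D}$ is continuous because $C_D$ is concave, so the limit is continuous. A sequence with $t-K\to1$ also has $t-(K+1)\to0$, so $\Psi_{\bar p}(1)=\Psi_{\bar p}(0)$ and the function extends periodically.

Finally, \eqref{eq:lattice} with $\ell_0=\ell_1=K-d$ gives $B\ge2^{K-d}(d/8-O(1))$. A large constant $d$ shows that $\Psi_{\bar p}>0$. This proves (b), and completes the proof of Theorem~\ref{thm}.

\section{Proofs of Lemmas}\label{sec:lem}

\begin{proof}[Proof of Lemma~\ref{lem:oneshot}]
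(i) Put $\eta=H(\Y|Z)/\delta$. For each $z$, list the at most $2^\eta$ outputs $y$ with $P(y|z)\ge2^{-\eta}$. By Markov's inequality, the list misses $\Y$ with probability at most $\delta$. Thus, with probability at least $1-\ep-2\delta\ge\delta$, some listed output decodes to $W$ and $P(Z|W)\le2^\gamma Q(Z)$. This event has probability at most $M^{-1}\sum_z2^\eta2^\gamma Q(z)=2^{\eta+\gamma}/M$.

(ii) Put $\eta=H(Z|\Y)/\delta$ and form a list of values of $Z$ from $\Y$ in the same way. Draw $M=\lceil\delta2^{\gamma-\eta}\rceil$ independent copies $U_i$ of $U$. Accept message $i$ if $P(z|U_i)\ge2^\gamma P(z)$ for some listed $z$. The true message is rejected with probability at most $2\delta$. By Markov's inequality, each other message is accepted with probability at most $2^{\eta-\gamma}$. The average error probability is at most $3\delta\le\ep$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
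Number the integers $0,-1,1,-2,\dots$ from zero, so that $z$ receives a number at most $2|z|$. The geometric law maximizes entropy for a given mean, so an integer variable $X$ has $H(X)\le g(2E|X|)$, where $g(y)=(1+y)\log(1+y)-y\log y$. The function $(a,b)\mapsto a\,g(2b/a)$ is concave, homogeneous and nondecreasing in both arguments. Subadditivity of entropy and Jensen's inequality give $H(\Delta|\mathcal I)\le a\,g(2b/a)$. Finally, $g(y)\le\log(e(1+y))$ and $g(y)=O_\beta(y^\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poi}]
Let $I_{i,\ell}$ indicate that a fragment of length $\ell$ starts at position $i$. Indicators of distinct overlapping intervals exclude each other. Indicators of disjoint, nonadjacent intervals are independent. Each indicator in $Y_w$ is therefore positively correlated with at most two others, with covariance at most its own mean. This proves the variance bound.

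Now restrict to $|\ell-K|\le D$. Every indicator has mean at most $\pi=q^{K-D-1}=n^{\theta-1+o(1)}$. The product of two distinct indicators has mean at most $\pi^2$, since disjoint intervals have disjoint inner links. Let $b=\lceil\pi^{-1/2}\rceil$. Divide the starting positions into $O(n/b)$ runs of length at most $b$, separated from each other and from both ends by gaps of between $2K$ and $4K$ positions. Different runs have independent indicators.

Let $I'_{i,\ell}$ be independent $\Poi(p^2q^{\ell-1})$ variables. Within one run, the vectors $I$ and $I'$ have the same mean. Couple them maximally, so that they both equal a given unit vector with the smaller of the two probabilities. With $|\cdot|$ denoting the $\ell_1$ norm, this gives
\[
E|I-I'|\le2E\big[|I|\mathbf 1_{\{|I|\ge2\}}\big]+2E\big[|I'|\mathbf 1_{\{|I'|\ge2\}}\big]=O_D(b^2\pi^2).
\]
Do this independently in every run, and use the independent coupling in the gaps. The total expected distance is
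\[
O_D(nb\pi^2+Kn\pi/b)=m\,n^{(\theta-1)/2+o(1)}=o(m),
\]
because $\lim\theta<1$. Let $\Pi_w$ be the sum of $I'_{i,|w|}$ over the cyclic occurrences $i$ of $w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
In a uniformly random string, at most one of $h$ consecutive positions starts a word of $\cS$. Hence $h|\cS|2^{-k}\le1$.

For the construction, let $g=\lfloor\frac12\log k\rfloor$. Let $\cS$ consist of the words whose first occurrence of $0^g$ has an offset in $\{h,2h,\dots\}$. Moving the window right by $d<h$ positions lowers this offset by $d$, so $\cS$ is $h$-separated. Let $a_j$ be the probability that the first $0^g$ in an infinite random string has offset $j$. Then $a_j$ is nonincreasing and $a_0=2^{-g}$. Therefore
\[
h|\cS|2^{-k}\ge\sum_{j=h}^{k-g}a_j\ge1-h2^{-g}-(1-2^{-g})^{\lfloor k/g\rfloor}\to1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
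We use Kemperman's theorem \cite[Ch.~5]{PW}. It states that if mutual information has a finite supremum $C$ over a convex set of input laws, then there is an output law $Q^*$ such that $E[\mathrm{KL}(P(\cdot|\nu)\|Q^*)]\le C$ for every input law in the set. Applied to the empirical law of the inputs, it gives $\sum_i\mathrm{KL}(P(\cdot|\nu_i)\|Q^*)\le NC$.

Let $Q_0(z)=\prod_j\frac1{(z_j+1)(z_j+2)}$, where $j$ ranges over cells. Put $Q_1=(1-1/N)Q^*+Q_0/N$ and $Q=Q_1^{\otimes N}$. The variables $X_i=\log(P(Z_i|\nu_i)/Q_1(Z_i))$ are independent, and their means sum to at most $NC+O(1)$. They satisfy
\[
\Pr(X_i<-y)\le2^{-y},\qquad X_i\le\log N+2\sum_j\log(Z_{i,j}+2).
\]
Hence $E[X_i^2]=O_D(\log^2N+|\nu_i|)$. The sum has variance $O_D(N\log^2N)$, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sig}]
For a basis word, $|\sqrt{\lambda_w}-\sqrt{\lambda'_w}|\le1$. Thus $|\lambda_w-\lambda'_w|\le3\sqrt{1+\lambda'_w}$, that is, $|N_w-N'_w|\le3\sigma'_w$. On $V$, any other coordinate $w$ is a combination of earlier basis coordinates, whose noise levels are at most $\sigma'_w$. There are finitely many orders, so the coefficients are $O_V(1)$. Hence $|N_w-N'_w|=O_V(\sigma'_w)$, which is the claim.
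\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
For a small constant $\eta>0$, select $\lfloor\eta N_w\rfloor$ occurrences of each $w\in\cJ$, all away from the ends and pairwise separated by at least one bit. This can be done greedily in order of increasing $N_w$. Indeed, if $\eta N_w\ge1$, the ends and the earlier selections exclude only $O(\eta N_w)$ occurrences of $w$.

Call a selected occurrence \emph{active} if its two outer links are cut and its inner links are either all cut or all uncut. These events are independent and have probability at least $p^{K+3}\ge1/2$. So the numbers $a_w$ of active occurrences are independent, and by Chebyshev's inequality $a_w\ge\lfloor\eta N_w\rfloor/4$ except with probability $O(1/(1+N_w))$.

Condition on the set of active occurrences and on all links other than their inner links. Each active occurrence of $w$ independently becomes the fragment $w$ with probability
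\[
\rho_w=\frac{q^{|w|-1}}{q^{|w|-1}+p^{|w|-1}}\in[q^{|w|-1},1/2],
\]
and otherwise breaks into single bits. The $Y_w$, $w\in\cJ$, are then independent shifted binomial variables, with largest atoms $O((1+a_w\rho_w)^{-1/2})$. Averaging over the $a_w$, and using $\lambda_w\le q^{|w|-1}N_w$, gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Number the positions of $z=uv$, and of $\omega$, by $-G,\dots,G-1$. A cell with $|r|=i$ and $|r|+|s|=j$ prescribes the bits in $[-i,j-i)$. Its \emph{head} is its restriction to $[-i,h-i)$, which is itself a cell. Call a head \emph{heavy} if its weight under $\nu$ exceeds $2^{D-h}\Gamma$. Declare a cell lost if its head is heavy or if it agrees with $\omega$ on $D$ consecutive positions.

By invariance, each head has mean weight $2^{-h}\Gamma$, so it is heavy with probability at most $2^{-D}$. An agreement with $\omega$ has probability at most $G2^{-D}$. The set $\cL$ is determined by $\omega$ and one bit for each of the $h2^h$ heads. This proves (ii).

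For a string $z$, call $i\in[0,h)$ \emph{light} if the head given by $z$ on $[-i,h-i)$ is not heavy. If $z$ has no light index, discard its weight. Otherwise, let $a$ and $b$ be its smallest and largest light indices. Spread the weight of $z$ uniformly over the strings that agree with $z$ on $[-b,G-a)$ and with $\omega$ on the next $D$ positions on each side, or on as many of these as exist. Finally, take the \emph{expected} discarded weight, a constant of at most $\Gamma$, and spread it uniformly over the strings that agree with $\omega$ on $[-D,D)$. This defines $\tilde\nu$.

The construction commutes with adding a fixed vector to both $z$ and $\omega$, and $E|\tilde\nu|=\Gamma$. This gives the means in (i).

Consider a row $u$. The strings with largest light index $b$ that contribute to it agree with $u$ on $[-b,0)$. They lie under at most $2^{h-b}$ heads that are not heavy, and each sends to the row at most a fraction $2^{b+D-G}$ of its weight. Their contribution is at most $2^{2D-G}\Gamma$. Likewise, the strings with smallest light index $a$ that contribute to a column lie under at most $2^a$ heads that are not heavy, and each sends at most a fraction $2^{D-a}$. Their contribution is at most $2^{2D-h}\Gamma=2^{4D-G}\Gamma$. The added weight contributes at most $2^{D-G}\Gamma$ to any row or column. Summing over the $h$ values of $b$ or $a$ proves (i).

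For (iii), follow the weight of one string $z$. Its contributions to cells with $a\le|r|\le b$ are unchanged. Its original contributions for all other values of $|r|$ go to lost cells, as do all contributions of a discarded string. Its new contributions for $|r|\ge b+D$ or $|r|\le a-3D$ also go to lost cells, since those cells contain $D$ consecutive bits copied from $\omega$. Fewer than $4D$ values of $|r|$ remain, and for a given $j$ each receives the weight of $z$ once. The added weight meets only lost cells, because $h\ge2D$ forces $|r|\ge D$ or $|s|\ge D$. Summing over $z$ proves (iii).
\end{proof}

\end{document}
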